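\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\IMPC}{\textsc{InstructMPC}}
\newcommand{\LD}{\mathtt{LD}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Short Proof of the Regret Bound for\\ Context-Aware Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \IMPC{} controller of Wu, Ai, Bartels, and Li turns text into disturbance forecasts and tunes its forecaster by delayed gradient descent. Their main theorem bounds the regret of this scheme for linear dynamics and quadratic costs. Its proof imports two results derived from cost-to-go functions and then estimates three sums separately. We give a short, self-contained proof without dynamic programming. One change of variables writes the cost as a constant plus a sum of squares, which yields both imported results. One inequality per round then telescopes to the regret bound. The hypotheses are the same, and the conclusion is slightly stronger, since an additive term $(k-1)GD$ disappears. The $O(\sqrt{T\log T})$ rate follows with explicit constants.
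\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{microgrid} operator must schedule storage and grid purchases before generation and load are known. Model Predictive Control~(MPC) does this by planning against a short forecast. Some of the best evidence for that forecast, such as job announcements and system logs, arrives as text. In the \IMPC{} framework of Wu, Ai, Bartels, and Li~\cite{wu2025context}, which extends~\cite{wu2025instruct}, a language model reads the text and a tunable last layer converts its output into a forecast.

The main theorem of that work~\cite[Theorem~IV.1]{wu2025context} compares the control cost under online tuning with the cost of the best fixed last layer. Two features complicate the comparison. A forecast error affects every later state, and the gradient that would correct it arrives only when the forecast window has passed. We show that each feature can be handled in a few lines. Two bodies of earlier work are relevant.

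\paragraph{Linear quadratic control with predictions}
The proof in~\cite{wu2025context} quotes the explicit MPC law~\cite[Theorems~3.2 and~3.3]{yu2020power} and an exact formula for the excess cost~\cite[Lemma~13]{yu2022competitive}. Both come from an analysis of quadratic cost-to-go functions. Related descriptions of the offline optimum and of the excess cost appear in~\cite{goel2020power,foster2020log,zhang2021regret}, and Foster and Simchowitz~\cite{foster2020log} already use them to reduce control to online learning with delays. The recent treatment of cost previews by Yi and Lestas~\cite{yi2026lift} also proceeds through a Bellman recursion. We start instead from the classical completion of squares in stochastic control~\cite[Ch.~8]{astrom1970}, where the cross term between state and disturbance is removed by taking expectations. We keep that term and observe that it is affine in the pre-stabilized inputs $u_t+Kx_t$, which are familiar coordinates in MPC~\cite{rossiter1998}.

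\paragraph{Gradient descent with delayed feedback}
The basic inequality for projected online gradient descent is due to Zinkevich~\cite{zinkevich2003}. Langford, Smola, and Zinkevich~\cite{langford2009} treat a fixed delay and run the iteration past the horizon until every gradient has been used. Joulani, Gy\"orgy, and Szepesv\'ari~\cite{joulani2016} charge the delay to the drift of the iterates; see~\cite{ryabchenko2026} for a recent general reduction. We borrow these devices. The analysis in~\cite{wu2025context,wu2025instruct} stops the iteration at the horizon and pays $(k-1)GD$ for the unused gradients, where $k$ is the forecast length, $G$ the gradient bound, and $D$ the parameter diameter. The same term appears in~\cite[Theorem~1]{yi2026lift}.

The tools are therefore classical, and what we add is a shorter route to the theorem. The paper makes two contributions.
\begin{enumerate}
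\item \textbf{One Identity for the Control Analysis.} A forward computation (Lemma~\ref{lem:squares}) gives the MPC law when applied to the forecast and the excess cost when applied to the true disturbances. It needs no value function, no backward induction, and no prior knowledge of the optimal policy.
\item \textbf{One Telescoping Sum for the Learning Analysis.} The regret of each round is bounded by the increment of a potential plus explicit error terms. Summing gives the theorem of~\cite{wu2025context} without its boundary term (Theorem~\ref{thm:main}).
\end{enumerate}

\section{Preliminaries and Problem Formulation}

We recall the model of~\cite{wu2025context}. Write $[T]=\{0,\dots,T-1\}$, let $\|\cdot\|$ be the Euclidean or spectral norm, and put $\|x\|_M^2=x^\top Mx$.

\subsection{System Model}
From a given initial state $x_0$, the plant evolves by
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad t\in[T],
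\end{equation}
and incurs the cost
\begin{equation}\label{eq:cost}
J=\sum_{t=0}^{T-1}\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)+\|x_T\|_P^2 .
\end{equation}
In a microgrid, $x_t\in\mathbb{R}^n$ is the deviation of stored energy from its target, $u_t\in\mathbb{R}^m$ is the grid exchange, and $w_t\in\mathcal{W}=\{w:\|w\|\le W\}$ is generation minus load. The weights satisfy $Q,R\succ0$, the pair $(A,B)$ is stabilizable, and $P\succ0$ solves the Riccati equation
\[
P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA .
\]
Define
\[
S=R+B^\top PB,\qquad K=S^{-1}B^\top PA,\qquad F=A-BK,\qquad H=BS^{-1}B^\top .
\]
Then $SK=B^\top PA$, and the Riccati equation reads $Q+A^\top PA=P+K^\top SK$. Expanding both sides therefore shows that, for all $x$ and $u$,
\begin{equation}\label{eq:riccati}
\|x\|_Q^2+\|u\|_R^2=\|u+Kx\|_S^2+\|x\|_P^2-\|Ax+Bu\|_P^2 .
\end{equation}

\subsection{MPC with Contextual Forecasts}
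Fix an integer $k\ge1$, and at time $t$ let $\cT=\min\{t+k-1,T-1\}$. The language model supplies logits $d_{\tau|t}$ for $t\le\tau\le\cT$. The last layer $g_\theta$ maps them to forecasts $\hat w_{\tau|t}=g_{\theta_t}(d_{\tau|t})$. Starting from the current state $x_t$, the controller solves
\begin{equation}\label{eq:mpc}
\min_{u_t,\dots,u_{\cT}}\ \sum_{\tau=t}^{\cT}\big(\|x_\tau\|_Q^2+\|u_\tau\|_R^2\big)+\|x_{\cT+1}\|_P^2
\quad\text{s.t.}\quad x_{\tau+1}=Ax_\tau+Bu_\tau+\hat w_{\tau|t},\quad t\le\tau\le\cT,
\end{equation}
and applies the first input. The parameters lie in a closed convex subset $\Theta$ of a Euclidean space, with diameter at most $D>0$. Closedness and convexity are implicit in the use of the projection in~\cite{wu2025context}.

\begin{assumption}\label{asp:affine}
For each $d$, the map $\theta\mapsto g_\theta(d)$ is affine, sends $\Theta$ into $\mathcal{W}$, and has a Jacobian of norm at most $L$.
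\end{assumption}

Let $J(\theta_{1:T})$ be the cost~\eqref{eq:cost} under the parameter sequence $(\theta_t:t\in[T])$. Let $J(\theta)$ be the cost under a constant parameter $\theta$, with the same initial state, disturbances, and logits. The \emph{regret} is $J(\theta_{1:T})-J(\theta^\star)$, where $\theta^\star$ minimizes $J(\theta)$ over $\Theta$.

\section{The InstructMPC Update}

Each round $t\in[T]$ has a differentiable training loss $L_t$, which becomes known when its forecast window closes. Put $l_t=\nabla L_t(\theta_t)$ for $t\in[T]$ and $l_t=0$ for $t<0$. Given $\theta_0\in\Theta$ and learning rates $\eta_t>0$, \IMPC{} sets
\begin{equation}\label{eq:update}
\theta_{t+1}=\Pi_\Theta(\theta_t-\eta_t\,l_{t-k+1}).
\end{equation}
Here $\Pi_\Theta$ is the Euclidean projection, which fixes the points of $\Theta$ and does not increase distances. The start-up convention of~\cite{wu2025context} is the special case $L_0=0$.\footnote{Replacing a given $L_0$ by zero raises the bounds below by at most $GD$, by the triangle inequality in Definition~\ref{def:ld}. We also correct two evident misprints in~\cite{wu2025context}: the constraint in~\eqref{eq:mpc} includes $\tau=\cT$, and $\psi_t(\theta)$ in~\eqref{eq:psi} uses $g_\theta$ in place of $g_{\theta_t}$, as does $\hat\psi_t(\theta)$.}

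\section{Theoretical Guarantee}

The training losses need not be convex, and they need not agree with the control cost. We use one bound on their size and one measure of their mismatch, both taken from~\cite{wu2025context}.

\begin{assumption}\label{asp:grad}
There is $G>0$ with $\|\nabla L_t(\theta)\|\le G$ for all $t\in[T]$ and $\theta\in\Theta$.
\end{assumption}

\begin{definition}\label{def:ld}
For differentiable $f$ and $h$, the loss discrepancy is $\LD(f,h)=\sup_{\theta\in\Theta}\|\nabla f(\theta)-\nabla h(\theta)\|$.
\end{definition}

The loss against which $L_t$ is measured is $f_t=\psi_t^\top H\psi_t$, where
\begin{equation}\label{eq:psi}
\psi_t(\theta)=\sum_{\tau=t}^{T-1}(F^\top)^{\tau-t}Pw_\tau-\sum_{\tau=t}^{\cT}(F^\top)^{\tau-t}Pg_\theta(d_{\tau|t}).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asp:affine} and~\ref{asp:grad} hold, and let $\eta_t$ be non-increasing. Then
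\begin{equation}\label{eq:main}
J(\theta_{1:T})-J(\theta^\star)\le\frac{D^2}{2\eta_{T-1}}+\Big(k-\frac12\Big)G^2\sum_{t=0}^{T-1}\eta_t+D\sum_{t=0}^{T-1}\LD(L_t,f_t).
\end{equation}
In particular, the rates $\eta_t=D/\big(G\sqrt{2(2k-1)(t+1)}\big)$ give
\begin{equation}\label{eq:tuned}
J(\theta_{1:T})-J(\theta^\star)\le2GD\sqrt{\big(k-\tfrac12\big)T}+D\sum_{t=0}^{T-1}\LD(L_t,f_t).
\end{equation}
\end{theorem}

Adding the nonnegative term $(k-1)GD$ to both right-hand sides gives exactly~\cite[Theorem~IV.1]{wu2025context}.

\begin{proof}
\emph{The cost.} Write~\eqref{eq:psi} as $\psi_t(\theta)=v_t-\hat v_t(\theta)$, naming its two sums in order. Lemma~\ref{lem:squares}, proved in Appendix~\ref{app:squares}, shows that the first input of~\eqref{eq:mpc} satisfies $u_t+Kx_t=-S^{-1}B^\top\hat v_t(\theta_t)$. Substituting this into the same lemma for the true system~\eqref{eq:sys} gives
\begin{equation}\label{eq:separable}
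J(\theta_{1:T})=c+\sum_{t=0}^{T-1}\|S^{-1}B^\top\psi_t(\theta_t)\|_S^2=c+\sum_{t=0}^{T-1}f_t(\theta_t).
\end{equation}
This holds with the same $c$ for every parameter sequence, so the regret equals $\sum_{t\in[T]}\big(f_t(\theta_t)-f_t(\theta^\star)\big)$.

\emph{One round.} For the analysis only, set $\eta_s=\eta_{T-1}$ for $s\ge T$ and continue~\eqref{eq:update} up to $\theta_{T+k-1}$. This uses no gradient beyond $l_{T-1}$. Define
\[
\Phi_s=\frac{D^2-\|\theta_s-\theta^\star\|^2}{2\eta_s}\in\Big[0,\frac{D^2}{2\eta_s}\Big].
\]
Fix $t\in[T]$, and let $s=t+k-1$ be the step at which $l_t$ is applied. Squaring $\|\theta_{s+1}-\theta^\star\|\le\|\theta_s-\theta^\star-\eta_sl_t\|$ and then using $\eta_{s+1}\le\eta_s\le\eta_t$, we get
\begin{equation}\label{eq:step}
l_t^\top(\theta_s-\theta^\star)\le\frac{\|\theta_s-\theta^\star\|^2-\|\theta_{s+1}-\theta^\star\|^2}{2\eta_s}+\frac{G^2\eta_s}{2}\le\Phi_{s+1}-\Phi_s+\frac{G^2\eta_t}{2}.
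\end{equation}
Each of the $k-1$ updates from $\theta_t$ to $\theta_s$ moves the parameter by at most $G\eta_t$, so $l_t^\top(\theta_t-\theta_s)\le(k-1)G^2\eta_t$. Also, $f_t$ is convex because $\psi_t$ is affine and $H\succeq0$. Hence
\begin{align}
f_t(\theta_t)-f_t(\theta^\star)\le\nabla f_t(\theta_t)^\top(\theta_t-\theta^\star)
&\le l_t^\top(\theta_t-\theta^\star)+D\,\LD(L_t,f_t)\notag\\
&\le\Phi_{t+k}-\Phi_{t+k-1}+\big(k-\tfrac12\big)G^2\eta_t+D\,\LD(L_t,f_t).\label{eq:round}
\end{align}

\emph{The sum.} Add~\eqref{eq:round} over $t\in[T]$. The potential contributes $\Phi_{T+k-1}-\Phi_{k-1}\le D^2/(2\eta_{T-1})$, which proves~\eqref{eq:main}. For the stated rates, each of the first two terms of~\eqref{eq:main} is at most $GD\sqrt{(k-1/2)T}$, since $\sum_{j=1}^Tj^{-1/2}\le2\sqrt T$. This proves~\eqref{eq:tuned}.
\end{proof}

The proof uses neither the stability of $F$ nor the bounds $W$ and $L$. These enter only when the discrepancy is estimated for a specific loss. For completeness we do so for the truncated loss of~\cite[Corollary~IV.1]{wu2025context}. Since $Q\succ0$, we may fix $\rho\in(0,1)$ with $Q\succeq(1-\rho^2)P$.

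\begin{corollary}\label{cor:rate}
Under Assumption~\ref{asp:affine}, let $L_t=\hat\psi_t^\top H\hat\psi_t$, where
\[
\hat\psi_t(\theta)=\sum_{\tau=t}^{\cT}(F^\top)^{\tau-t}P\big(w_\tau-g_\theta(d_{\tau|t})\big),
\]
and put $C=2LW\|H\|\|P\|^2/(1-\rho)^2$. Then $\LD(L_t,f_t)\le C\rho^k$, and Assumption~\ref{asp:grad} holds for any positive $G\ge2C$. For such a fixed $G$, for $T\ge2$, and for $k=\lceil\log_{1/\rho}T\rceil$, the rates in Theorem~\ref{thm:main} give
\[
J(\theta_{1:T})-J(\theta^\star)\le2GD\sqrt{kT}+CD=O\big(\sqrt{T\log T}\big).
\]
\end{corollary}

The proof is in Appendix~\ref{app:rate}.

\section{Conclusion}

The regret bound for \IMPC{} follows from one sum-of-squares identity and one telescoping inequality. The identity shows that the total cost splits into convex terms, each involving the parameter of a single round. The inequality charges each round to the step at which its gradient is applied. The separate result of~\cite{wu2025context} on uninformative context concerns stochastic convergence and is not treated here.

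\begin{thebibliography}{99}

\bibitem{wu2025context}
R.~Wu, J.~Ai, T.~S. Bartels, and T.~Li, ``Context-aware model predictive control for microgrid energy management via LLMs,'' arXiv:2512.05876, 2025.

\bibitem{wu2025instruct}
R.~Wu, J.~Ai, and T.~Li, ``InstructMPC: A human-LLM-in-the-loop framework for context-aware control,'' arXiv:2504.05946, 2025.

\bibitem{yu2020power}
C.~Yu, G.~Shi, S.-J. Chung, Y.~Yue, and A.~Wierman, ``The power of predictions in online control,'' in \emph{Proc. NeurIPS}, 2020, arXiv:2006.07569.

\bibitem{yu2022competitive}
C.~Yu, G.~Shi, S.-J. Chung, Y.~Yue, and A.~Wierman, ``Competitive control with delayed imperfect information,'' in \emph{Proc. American Control Conference}, 2022, arXiv:2010.11637.

\bibitem{goel2020power}
G.~Goel and B.~Hassibi, ``The power of linear controllers in LQR control,'' arXiv:2002.02574, 2020.

\bibitem{foster2020log}
D.~J. Foster and M.~Simchowitz, ``Logarithmic regret for adversarial online control,'' in \emph{Proc. ICML}, 2020, arXiv:2003.00189.

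\bibitem{zhang2021regret}
R.~Zhang, Y.~Li, and N.~Li, ``On the regret analysis of online LQR control with predictions,'' arXiv:2102.01309, 2021.

\bibitem{yi2026lift}
X.~Yi and I.~Lestas, ``LiFT-MPC: Language-in-the-loop feedback tuning of cost previews for MPC,'' arXiv:2607.23832, 2026.

\bibitem{astrom1970}
K.~J. \AA str\"om, \emph{Introduction to Stochastic Control Theory}. Academic Press, 1970.

\bibitem{rossiter1998}
J.~A. Rossiter, B.~Kouvaritakis, and M.~J. Rice, ``A numerically robust state-space approach to stable-predictive control strategies,'' \emph{Automatica}, vol.~34, no.~1, 1998.

\bibitem{zinkevich2003}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{langford2009}
J.~Langford, A.~J. Smola, and M.~Zinkevich, ``Slow learners are fast,'' arXiv:0911.0491, 2009.

\bibitem{joulani2016}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari, ``Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms,'' in \emph{Proc. AAAI}, 2016.

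\bibitem{ryabchenko2026}
A.~Ryabchenko, I.~Attias, and D.~M. Roy, ``A reduction from delayed to immediate feedback for online convex optimization with improved guarantees,'' arXiv:2602.02634, 2026.

\end{thebibliography}

\appendices

\section{The Identity Used in Theorem~\ref{thm:main}}\label{app:squares}

\begin{lemma}\label{lem:squares}
Fix times $a\le b$, a state $x_a$, and vectors $\xi_a,\dots,\xi_b\in\mathbb{R}^n$. Let $x_{t+1}=Ax_t+Bu_t+\xi_t$ and $v_t=\sum_{\tau=t}^b(F^\top)^{\tau-t}P\xi_\tau$. There is a number $c$, independent of the inputs $u_a,\dots,u_b$, such that
\begin{equation}\label{eq:squares}
\sum_{t=a}^b\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)+\|x_{b+1}\|_P^2=c+\sum_{t=a}^b\|u_t+Kx_t+S^{-1}B^\top v_t\|_S^2 .
\end{equation}
The unique minimizing inputs are given by $u_t=-Kx_t-S^{-1}B^\top v_t$.
\end{lemma}

\begin{proof}
Write $\equiv$ for equality up to a term independent of the inputs, and set $z_t=u_t+Kx_t$. The dynamics become $x_{t+1}=Fx_t+Bz_t+\xi_t$, so $x_{\tau+1}\equiv\sum_{t=a}^\tau F^{\tau-t}Bz_t$. By~\eqref{eq:riccati}, the cost of stage $t$ is $\|z_t\|_S^2+\|x_t\|_P^2-\|x_{t+1}-\xi_t\|_P^2$. On summing, the terms $\|x_t\|_P^2$ telescope, and the left side of~\eqref{eq:squares} is
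\[
\equiv\sum_{t=a}^b\|z_t\|_S^2+2\sum_{\tau=a}^b\xi_\tau^\top Px_{\tau+1}
\equiv\sum_{t=a}^b\big(\|z_t\|_S^2+2v_t^\top Bz_t\big)
\equiv\sum_{t=a}^b\|z_t+S^{-1}B^\top v_t\|_S^2 .
\]
The middle step substitutes the expression for $x_{\tau+1}$ and exchanges the two sums. Finally, $S\succ0$, and choosing $u_a,\dots,u_b$ in order makes all the squares vanish in exactly one way.
\end{proof}

\section{Proof of Corollary~\ref{cor:rate}}\label{app:rate}

We use the usual Lyapunov estimate (compare~\cite[Proposition~2]{zhang2021regret}). Taking $u=-Kx$ in~\eqref{eq:riccati} gives $\|Fx\|_P^2\le\|x\|_P^2-\|x\|_Q^2\le\rho^2\|x\|_P^2$. Hence
\[
\|PF^jx\|\le\|P\|^{1/2}\|F^jx\|_P\le\|P\|\rho^j\|x\|,
\]
and so $\|(F^\top)^jP\|\le\|P\|\rho^j$ for all $j\ge0$.

Put $M=\|P\|/(1-\rho)$. The difference $\psi_t-\hat\psi_t=\sum_{\tau=t+k}^{T-1}(F^\top)^{\tau-t}Pw_\tau$, a possibly empty sum, does not depend on $\theta$. The two maps therefore have the same Jacobian $Y_t$. Summing geometric series, we have on $\Theta$
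\[
\|Y_t\|\le ML,\qquad\|\hat\psi_t\|\le2MW,\qquad\|\psi_t-\hat\psi_t\|\le MW\rho^k .
\]
Since $\nabla L_t=2Y_t^\top H\hat\psi_t$ and $\nabla f_t=2Y_t^\top H\psi_t$, it follows that $\|\nabla L_t\|\le2C$ and $\LD(L_t,f_t)\le C\rho^k$. The stated choice of $k$ gives $T\rho^k\le1$, and~\eqref{eq:tuned} completes the proof. \qed

\end{document}
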